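\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sfat}{\operatorname{sfat}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\Nd}{N_p^{\mathrm{dyn}}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{The Exact Base and the Optimal Scale\\ in the Dynamic Haussler Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shao and Tao (2026) proved that a class $\cF\subseteq[0,1]^{\cX}$ has a global dynamic $\ell_p$ cover of radius $\varepsilon$ with $(C/\varepsilon^p)^d$ causal experts, where $d$ is its sequential fat-shattering dimension at scale $\varepsilon/32$. We determine the best base and the best scale in this theorem. For every $0<\theta<1$,
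\[
\Nd(\cF,\varepsilon,T)\le
\begin{cases}
Cd^4\bigl((1-\theta)\varepsilon^p\bigr)^{-d}&\text{if }\sfat_{\theta\varepsilon/8}(\cF)\le d,\\[2pt]
(C_{p,\theta}/\varepsilon^p)^d&\text{if }\sfat_{(2-\theta)\varepsilon}(\cF)\le d.
\end{cases}
\]
The constant in the base cannot go below one, and at scale $2\varepsilon$ there is no horizon-independent bound even for $d=1$. For binary classes of Littlestone dimension $d$ the base is exactly $1/\delta$, and the horizon need not be known: one family of $Cd^6\delta^{-d}$ experts is a cover of Hamming radius $\delta$ at all horizons. The proof rounds a fractional cover with a binomial potential. Spare experts move with the targets that may need them, which avoids both a factor $\log(1/\delta)$ and a factor exponential in $d$.
\end{abstract}

\tableofcontents

\section{Introduction}

How many bits does it take to name an online predictor that stays close to an unknown member of a function class? When the instances are known in advance, Haussler's lemma~\cite{Hau} gives $d\log(1/\delta)+O(d)$ for a binary class of VC dimension $d$ and Hamming error $\delta$. The online question concerns \emph{causal experts}, which are sequences of maps $g_t:\cX^t\to[0,1]$. For $\cF\subseteq[0,1]^{\cX}$, let $\Nd(\cF,\varepsilon,T)$ be the least size of a family $\mathcal G$ of such experts with
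\[
\forall x_{1:T}\in\cX^T\ \ \forall f\in\cF\ \ \exists g\in\mathcal G:\qquad
\frac1T\sum_{t=1}^T|g_t(x_{1:t})-f(x_t)|^p\le\varepsilon^p .
\]
Shao and Tao~\cite{ST} answered questions from~\cite{RST,ABD} by proving
\begin{equation}\label{eq:ST}
\Nd(\cF,\varepsilon,T)\le(C/\varepsilon^p)^{\sfat_{\varepsilon/32}(\cF)},
\end{equation}
together with a lower bound $(2^{p+1}\varepsilon^p)^{-d}$ in dimension $d$.

This fixes the power of $\varepsilon$ and leaves three questions. The two bounds differ by a factor exponential in $d$; the constant $C$ from the proof, which was not optimized, exceeds $10^8$. The dimension is measured well below the covering radius, where it may be much larger or even infinite. Finally, the family depends on $T$.

\subsection{Our Contributions}

\begin{theorem}[Exact base, optimal scale, and all horizons]\label{thm:intro}
Let $1\le p<\infty$, let $\varepsilon,\delta,\theta\in(0,1)$, and let $d\ge1$ be an integer. The following hold with a universal constant $C$ and a constant $C_{p,\theta}$ depending only on $p$ and $\theta$.
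\begin{enumerate}
\item[(a)] If $\sfat_{\theta\varepsilon/8}(\cF)\le d$, then for every $T$,
\[
\Nd(\cF,\varepsilon,T)\le Cd^4\left(\frac1{(1-\theta)\varepsilon^p}\right)^d.
\]
\item[(b)] If $\sfat_{(2-\theta)\varepsilon}(\cF)\le d$, then for every $T$,
\[
\Nd(\cF,\varepsilon,T)\le\left(\frac{C_{p,\theta}}{\varepsilon^p}\right)^d.
\]
\item[(c)] If $\cH\subseteq\{0,1\}^{\cX}$ and $\Ldim(\cH)\le d$, there is one family of at most $Cd^6\delta^{-d}$ binary causal experts $(g_t)_{t\ge1}$ such that, for every $T$, every $x_{1:T}$, and every $h\in\cH$, some member disagrees with $h$ on at most $\delta T$ of the first $T$ rounds.
\end{enumerate}
\end{theorem}

At the scale $\varepsilon/32$ of~\eqref{eq:ST}, part (a) has base $4/(3\varepsilon^p)$ for every $p$. For binary classes we can let $\theta\to0$, and the base is $\varepsilon^{-p}$. Theorem~\ref{thm:lower} shows that no constant smaller than one is possible. For each $d$ and all sufficiently small $\delta$, the worst-case dynamic Hamming entropy in Littlestone dimension $d$ is therefore
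\[
d\log(1/\delta)+O(\log 2d),
\]
whether or not the horizon is known. The same theorem shows that part (b) fails at $\theta=0$. All the upper bounds pass to the tree-dependent covering numbers of~\cite{RST} by restricting the experts to a tree.

We do not determine the best polynomial factors or the growth of $C_{p,\theta}$, and we prove part (c) only for binary classes.

\subsection{Historical Context and Related Work}

\begin{table}[ht]
\centering
\caption{Global covers in dimension $d$. The size of a fractional cover is the reciprocal of the mass guaranteed to lie near each target.}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Work & Setting & Type & Size\\
\midrule
\cite{BPS} & binary, exact & integral & $\sum_{i\le d}\binom Ti$\\
\cite{ABD} & binary & fractional & $(C/\delta)^d$\\
\cite{AB} & multiclass, one-sided & fractional & $(2e/\delta)^d$\\
\cite{ST} & $\ell_p$, scale $\varepsilon/32$ & integral & $(C/\varepsilon^p)^d$\\
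This work & $\ell_p$, scale $\theta\varepsilon/8$ & integral & $Cd^4((1-\theta)\varepsilon^p)^{-d}$\\
This work & $\ell_p$, scale $(2-\theta)\varepsilon$ & integral & $(C_{p,\theta}/\varepsilon^p)^d$\\
This work & binary, all horizons & integral & $Cd^6\delta^{-d}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Dynamic covers.}
The closest work is~\cite{ST}, and we reuse several of its ideas. These are the passage to a separated subclass, the activation of identified targets and their counting inside low-rank subclasses, the continuation of an accurate prefix by exact predictions, determinization through a game, and the hyperplane example. The underlying tree of experts comes from Littlestone's algorithm~\cite{Lit} and from~\cite{BPS}. Its use with margins follows the theory of partial classes~\cite{AHHM}. Our horizon reduction is a double-sampling argument of the kind used in~\cite{RST,ABD,ST}.

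\paragraph{Fractional covers.}
Horizon-independent fractional covers were constructed in~\cite{ABD,BDR}. Ashkezari and Ben-David~\cite{AB} analyze one through a random walk that updates on randomly chosen mistakes. We use a walk of this kind with a single mistake budget shared by all updates. The resulting potential is related to Berlekamp's conserved volume~\cite{Ber} and to binomial weighting~\cite{CFHW}.

\paragraph{Optimal scales.}
For static samples, Aiyer et al.~\cite{AMM} bound $\ell_\infty$ entropy at the optimal scale. They refine a coarse cover by covering residual classes, as we do in Section~\ref{sec:scale}. Alon, Hanneke, Moran, and Waknine~\cite{AHMW} treat uniform convergence at the optimal scale using approximate disambiguations whose size does not depend on the sample length. These covers are chosen after the sample is seen.

\section{Technical Overview}

We replace a real prediction by sign predictions at many thresholds. Sampling then reduces the problem to a game with $n$ rounds and $m\approx\delta n$ permitted mistakes, where $m=O(d^3\log(2d/\delta))$. Both steps can be made to lose only a factor $1+O(1/d)$ in $\delta$, hence a constant factor in $\delta^{-d}$.

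\paragraph{The base.}
An expert that updates its version space on a random $d$-subset of the rounds, and stops updating at the right moment, is accurate with probability at least $\binom md/\binom nd\approx\delta^d$. This remains true against adaptive inputs. Independent copies give a cover of size $O(d^2\delta^{-d}\log n)$, which suffices unless $\delta\le(2d)^{-Cd}$.

\paragraph{The logarithm.}
For smaller $\delta$, we can afford an expert at every internal node of the update tree. Each target sends a unit flow down this tree and activates when a quarter of its flow has reached the leaves. Reserving an expert for every possible activation at every node would cost a factor $(Cd)^d$. We reserve only a fraction $(Cd)^{-d}$ of an expert, and let this reserve move with the flow. Later arrivals of the target at leaves give it random opportunities to receive an expert. Each missed opportunity increases its reserve so that the expectation is unchanged. If it misses all of them, the reserve has grown large enough to pay for a whole expert.

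\paragraph{The scale and the horizon.}
After subtracting a coarse expert and clipping, the residual has range $O(\varepsilon)$, so constant relative accuracy suffices. At that accuracy we cover the averages of a fractional cover, which have dimension $O(d)$ at each fixed scale. For part (c), we arrange that few experts depart from a default prediction in any one round. Most experts used for one horizon can then be reused soon afterwards.

\section{Definitions and Main Results}

Logarithms are natural, $u_+=\max\{u,0\}$, and $C$ denotes a universal constant whose value may change. Norms on $\mathbb R^T$ are normalized, so that $\|u\|_p^p=T^{-1}\sum_t|u_t|^p$. Experts are arbitrary maps, with no computational restriction.

The dimension $\sfat_\gamma(\cF)$ is the supremum of the depths $r$ for which there are instances $x_t(\sigma_{<t})$ and thresholds $s_t(\sigma_{<t})$ with
\[
\forall\sigma\in\{\pm1\}^r\ \ \exists f\in\cF\ \ \forall t\le r:\qquad
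\sigma_t\bigl(f(x_t(\sigma_{<t}))-s_t(\sigma_{<t})\bigr)\ge\gamma/2 .
\]
This is the convention of~\cite{ST}. The empty class has dimension $-1$. For binary classes and $0<\gamma\le1$, it equals the Littlestone dimension $\Ldim$.

\begin{theorem}[Upper bound with exact base]\label{thm:base}
Let $d,T\ge1$, $\gamma>0$, $0<\delta<1$, and $\sfat_\gamma(\cF)\le d$. There is a family of at most
\begin{equation}\label{eq:size}
Cd^3\log(2d)\,\delta^{-d}
\end{equation}
causal experts such that, for every $x_{1:T}$ and $f\in\cF$, some member satisfies
\[
\frac1T\sum_{t=1}^T\bigl(|g_t(x_{1:t})-f(x_t)|-4\gamma\bigr)_+\le\delta .
\]
A binary class with $\Ldim\le d$ has a cover of size~\eqref{eq:size} by binary experts with at most $\delta T$ mistakes.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:intro}(a) from Theorem~\ref{thm:base}]
Take $\gamma=\theta\varepsilon/8$, $\rho=4\gamma$, and $\delta=(1-\theta)\varepsilon^p$. Convexity gives $u^p\le\rho^p+(u-\rho)_+/(1-\rho)$ on $[0,1]$. The mean $p$th power of the error is thus at most
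\[
\varepsilon^p\left(\frac\theta2+\frac{1-\theta}{1-\theta/2}\right)\le\varepsilon^p.\qedhere
\]
\end{proof}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $1\le p<\infty$.
\begin{enumerate}
\item[(a)] For $0<\theta<1$ there is $\varepsilon_0(p,\theta)>0$ such that, for every $0<\varepsilon<\varepsilon_0$ and every $d\ge1$, some binary class with $\Ldim(\cH)\le d$ satisfies
\[
\sup_T\Nd(\cH,\varepsilon,T)\ge\frac1{\lceil(8/\theta)^p\rceil}\left(\frac{1-\theta}{\varepsilon}\right)^{pd}.
\]
\item[(b)] For every $0<\varepsilon<1/3$, some class has $\sfat_{2\varepsilon}(\cF)=1$ and $\sup_T\Nd(\cF,\varepsilon,T)=\infty$.
\end{enumerate}
\end{theorem}

We use the following lemma from~\cite{ST}.

\begin{lemma}[Determinization]\label{lem:det}
Consider a perfect-information game of finite length between an adversary and a constructor. If a randomized constructor wins with positive probability against each deterministic adversary, then a deterministic constructor wins against all adversaries.
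\end{lemma}

Indeed, backward induction gives one player a winning strategy, and the hypothesis excludes the adversary. In our applications the constructor's legal moves are the possible outcomes of the random choices in a protocol. The resulting deterministic strategy is therefore always a run of that protocol.

\section{Sign Queries and Binomial Potentials}\label{sec:tree}

\subsection{The Update Tree}

Fix $\eta>0$. The \emph{rank} of a class is its dimension $\sfat_{2\eta}$. Let $\cH\subseteq[0,1]^{\cX}$ be nonempty and of rank at most $d$.

A \emph{query} is a pair $z=(x,s)\in\cX\times\mathbb R$, and we write $h(z)=h(x)-s$. A sign $a\in\{\pm1\}$ is a \emph{$\rho$-mistake} for $h$ at $z$ if $ah(z)\le-\rho$. For $V\subseteq\cH$, put
\[
V_z^\sigma=\{h\in V:\sigma h(z)\ge\eta\}.
\]
If $V$ is nonempty, $V_z^+$ and $V_z^-$ cannot both have the rank of $V$, since their shattered trees could be joined below $z$. Fix a sign $a(V,z)$ such that $V_z^{-a(V,z)}$ has smaller rank than $V$, and put $a(\varnothing,z)=1$. \emph{Updating} $V$ at $z$ means replacing it by this subclass. The update keeps exactly those $h\in V$ for which $a(V,z)$ is an $\eta$-mistake. In particular, if $V$ has rank zero, then $a(V,z)$ is never an $\eta$-mistake for a member of $V$.

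Given queries $z_1,\dots,z_n$, a \emph{node} is a set $U\subseteq[n]$ with $|U|\le d$. It is a \emph{leaf} if $|U|=d$ and \emph{internal} otherwise. It is \emph{born} in round $\max U$, where $\max\varnothing=0$. The children of an internal node are the sets $U\cup\{t\}$ with $t>\max U$. Let $V_\varnothing=\cH$, and obtain $V_{U\cup\{t\}}$ by updating $V_U$ at $z_t$. Then $V_U$ has rank at most $d-|U|$. The path to $U$ defines the causal sign expert
\[
e_U(t)=a(V_{U\cap[t-1]},z_t).
\]

\begin{lemma}[Flagging rules]\label{lem:flags}
For every $\rho>0$ and $N\ge1$, there are at most $(N+1)^d$ causal rules that read pairs $(z_i,a_i)$, $i\le N$, of queries and signs and flag some of them, with the following property. For every input and every $h\in\cH$, some rule flags all the $(\rho+\eta)$-mistakes for $h$ and flags only $(\rho-\eta)$-mistakes.
\end{lemma}
\begin{proof}
Replace $z_i=(x_i,s_i)$ by $\tilde z_i=(x_i,s_i-\rho a_i)$, so that $a_ih(\tilde z_i)=a_ih(z_i)+\rho$. For each node $J$ of the tree on these queries, predict $e_J(i)$ if $i\notin J$ and $-e_J(i)$ if $i\in J$. Flag $i$ when the prediction is $-a_i$.

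Given $h$, form $J$ by updating at every $\eta$-mistake. Each update keeps $h$ and lowers the rank, so $|J|\le d$. The predictions just defined make no $\eta$-mistake for $h$ on the queries $\tilde z_i$. Hence $i$ is flagged if $a_ih(z_i)+\rho\le-\eta$, and is not flagged if $a_ih(z_i)+\rho\ge\eta$.
\end{proof}

To turn signs into a real prediction at $x$, ask the $L$ queries $(x,j/L)$, $j\in[L]$, and let $g$ be the fraction of answers equal to $+1$. If $k$ of the answers are $\rho$-mistakes for $h$, then
\begin{equation}\label{eq:convert}
|g-h(x)|\le\rho+(k+1)/L .
\end{equation}
This holds because every answer $+1$ with $j/L\ge h(x)+\rho$, and every answer $-1$ with $j/L\le h(x)-\rho$, is a $\rho$-mistake.

\subsection{A Conserved Potential}

Let $d\le m\le n$ be integers, and put $M=\binom md$ and $\Gamma=\binom nd/M$. Reveal a uniformly random $d$-subset $W$ of $[n]$ one round at a time. Suppose that each round $t$ is declared flagged or unflagged before we learn whether $t\in W$.

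After round $t\ge0$, let $r=|W\setminus[t]|$, and let $b$ be $m$ minus the number of flags so far. The run \emph{fails} if an unflagged round has fallen in $W$ or if $b<r$. Otherwise it \emph{succeeds} if $r=0$ or $b=n-t$. It stops at the first of these events. A run that has not stopped has $1\le r\le b<n-t$, so every run stops. Put
\[
\Phi_t=\binom br\Big/\binom{n-t}r
\]
before stopping, and keep $\Phi_t$ equal to $0$ after failure and to $1$ after success.

\begin{lemma}[Binomial potential]\label{lem:potential}
The process $\Phi_t$ is a martingale with $\Phi_0=1/\Gamma$. Suppose that $\rho\ge\eta$, that every $\rho$-mistake of $e_W$ for $h$ is flagged, and that only $\eta$-mistakes are flagged. If the run succeeds at time $t$, then $U=W\cap[t]$ satisfies $h\in V_U$, and $e_U$ makes at most $m$ $\rho$-mistakes for $h$ in all $n$ rounds.
\end{lemma}
\begin{proof}
Put $N=n-t$. The next round lies in $W$ with probability $r/N$. If it is flagged, the expected new value is
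\[
\frac rN\frac{\binom{b-1}{r-1}}{\binom{N-1}{r-1}}+\frac{N-r}N\frac{\binom{b-1}r}{\binom{N-1}r}
=\frac{\binom{b-1}{r-1}+\binom{b-1}r}{\binom Nr}=\Phi_t .
\]
If it is unflagged, the expected new value is $\frac{N-r}N\binom br/\binom{N-1}r=\Phi_t$.

In a successful run, all updates occur at $\eta$-mistakes, so $h\in V_U$. At most $m-b$ $\rho$-mistakes have occurred. If $r=0$, then $V_U$ has rank zero and no more occur. Otherwise only $b$ rounds remain.
\end{proof}

Let $U$ consist of the first $i$ elements of $W$, with $i$ independent and uniform in $\{0,\dots,d\}$. Flagging exactly the $\eta$-mistakes shows that, for every fixed query sequence and every $h\in\cH$,
\begin{equation}\label{eq:frac}
\Pr\{e_U\text{ makes at most $m$ $\eta$-mistakes for }h\}\ge\frac1{(d+1)\Gamma}\ge\left(\frac{m-d+1}{2n}\right)^d .
\end{equation}

\subsection{The Tree Game}

In the \emph{tree game}, a fixed number of experts start at the root. In round $t\le n$ the adversary presents $z_t$. An expert at $U$ predicts $a(V_U,z_t)$. An expert \emph{committed} to $h$ predicts the sign of $h(z_t)$, with ties broken arbitrarily. The constructor may then move experts from internal nodes $U$ to their children $U\cup\{t\}$, and afterwards may commit experts permanently to functions in $\cH$.

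An expert \emph{serves} $h$ if every node it visits has $h\in V_U$, it is never committed to another function, and it makes at most $m$ $3\eta$-mistakes for $h$. The constructor wins if every $h\in\cH$ is served. Call $\cH$ \emph{separated} if $\|h-h'\|_\infty>2\eta$ for all distinct $h,h'\in\cH$.

\begin{proposition}[Winning the tree game]\label{prop:game}
Let $n\ge m\ge64d^2$ and $R=n/m$.
\begin{enumerate}
\item[(i)] The constructor can win with $Cd^2R^d\log n$ experts.
\item[(ii)] If $\cH$ is separated and $n\ge m^{8d}$, it can win with $Cd\log(2d)R^d$ experts.
\end{enumerate}
\end{proposition}

In both parts, the estimate $d!M\ge m^d(1-d^2/m)$ gives
\begin{equation}\label{eq:Gamma}
\Gamma\le\frac{n^d}{d!M}\le2R^d .
\end{equation}

\begin{proof}[Proof of (i)]
Take $k=\lceil2d\Gamma\log n\rceil$ independent sets $W_1,\dots,W_k$. For each $j\le k$ and $0\le i\le d$, one expert follows the first $i$ elements of $W_j$.

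Fix a deterministic adversary. Fix also a rule from Lemma~\ref{lem:flags} with $\rho=2\eta$, reading the $2n$ pairs $(z_1,+1),(z_1,-1),(z_2,+1),\dots$. In run $j$, flag round $t$ if the rule flags $(z_t,e_{W_j}(t))$. Given the past, all these flags are determined and the events $\{t\in W_j\}$ are independent. Thus $\prod_j(1-\Phi^j_t)$ is a martingale, and all runs fail with probability $(1-1/\Gamma)^k\le n^{-2d}$.

There are fewer than $n^{2d}$ rules. With positive probability every rule has a successful run, and then Lemmas~\ref{lem:flags} and~\ref{lem:potential} show that every target is served. Lemma~\ref{lem:det} finishes the proof.
\end{proof}

\section{Activation and Moving Reserves}\label{sec:reserve}

This section proves Proposition~\ref{prop:game}(ii). Two members of a separated class shatter a tree of depth one, so each leaf class $V_W$ has at most one member.

\subsection{Flows and Local Counting}

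Fix the queries and $h\in\cH$. Choose a uniformly random $d$-subset $I$ of $[m]$. The \emph{walk of $h$} starts at the root, predicts $a(V_U,z_t)$ at its current node $U$, and numbers its $3\eta$-mistakes for $h$ consecutively. It moves to $U\cup\{t\}$ when round $t$ is a mistake whose number lies in $I$.

Let $\pi_t(h,U)$ be the probability that the walk is at $U$ after round $t$, and let $\mu_t(h)$ be the probability that it is at a leaf. These numbers depend only on $z_{1:t}$.

\begin{lemma}[Flow properties]\label{lem:flow}
Let $U$ be a node and $r=d-|U|$.
\begin{enumerate}
\item[(i)] If $\pi_t(h,U)>0$, then $h\in V_U$, and $e_U$ makes at most $m$ $3\eta$-mistakes for $h$ through round $t$.
\item[(ii)] If $U$ is internal and $t>\max U$, then $\pi_{t-1}(h,U)=\pi_t(h,U)+\pi_t(h,U\cup\{t\})$.
\item[(iii)] We have $\pi_t(h,U)\le\binom mr/M$. At a leaf the value is $0$ or $1/M$.
\item[(iv)] In any given round, the walk moves with probability at most $d/m$.
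\end{enumerate}
\end{lemma}
\begin{proof}
Every move keeps $h$. The walk reaches a leaf at mistake number $\max I\le m$, if that mistake occurs, and it makes no later mistakes. This proves (i), and (ii) is immediate. Being at $U$ determines the smallest $|U|$ elements of $I$, which gives (iii).

For (iv), condition on the walk before the round. If it has made $j$ mistakes, this reveals exactly $I\cap[j]$. A move requires $j<m$ and $j+1\in I$, and then $j+1\in I$ has the same conditional probability as $m\in I$. Averaging gives the bound $\Pr\{m\in I\}=d/m$.
\end{proof}

Let $\cA=\{h:\mu_n(h)\ge1/4\}$ be the set of \emph{activated} functions, and put $A_r=(64dR)^r$. Since $m\ge64d$, we have $A_r\le n^r$.

\begin{lemma}[Local counting]\label{lem:local}
For every query sequence and every $V\subseteq\cH$ of rank at most $r$, where $0\le r\le d$, we have $|\cA\cap V|\le A_r$.
\end{lemma}
\begin{proof}
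The case $r=0$ follows from separation. Let $h\in\cA$ and $h'\ne h$. If the walk of $h$ reaches a leaf $W$, then $h'\notin V_W$. It has therefore moved in some round $t$ in which, for some sign $\sigma$,
\[
\sigma h(z_t)\ge3\eta\qquad\text{and}\qquad\sigma h'(z_t)<\eta .
\]
By Lemma~\ref{lem:flow}(iv), at least $m/(4d)$ rounds have this property. In such a round, with $z_t=(x_t,s_t)$, any answer to the query $(x_t,s_t+2\eta\sigma)$ is an $\eta$-mistake for $h$ or for $h'$.

Consider the $2n$ queries $(x_t,s_t\pm2\eta)$, and put $k=\lceil m/(8d)\rceil-1$. No sign vector makes at most $k$ $\eta$-mistakes for each of two distinct activated functions. Apply~\eqref{eq:frac} to $V$, with $(r,k,2n)$ in place of $(d,m,n)$. Since $k-r+1\ge m/(16d)$, the members of $\cA\cap V$ give disjoint events, each of probability at least $(m/(64dn))^r$.
\end{proof}

\subsection{The Protocol}

Put
\[
H=\lceil M/4\rceil,\qquad\Lambda=d\log(260d),\qquad\beta=\Lambda/H,\qquad y_0=4(1-\beta)^H .
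\]
Since $\Lambda\le6d^2$ and $H\ge m/4\ge16d^2$, we have $\beta<1$. Also $y_0\le4e^{-\Lambda}\le(65d)^{-d}$. To each internal node $U$, with $r=d-|U|$, assign the allowance
\begin{equation}\label{eq:w}
w_U=2+8\sqrt{A_rMd\log n}+y_0A_r\frac{\binom mr}M+\beta(n-\max U)\one\{r=1\}.
\end{equation}
Let $\Sigma_U$ be the sum of the allowances of $U$ and all its internal descendants. These numbers do not depend on the queries.

Every function has a \emph{reserve} $Y(h)$, initially zero. The reserve located at $U$ is $D_U=\sum_hY(h)\pi_t(h,U)$, computed with the current values of $Y$ and $t$. Write $D_U^0$ for its value at the birth of $U$. The root starts with $\lfloor\Sigma_\varnothing\rfloor$ experts. After the predictions of round $t$, the constructor takes two steps.

\paragraph{Step 1: moves.}
Compute $\pi_t$. Each newly born internal node $U$ receives $\lfloor D_U^0+\Sigma_U\rfloor$ experts from its parent. No expert moves to a leaf.

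\paragraph{Step 2: commitments.}
An \emph{arrival} of $h$ is a newly born leaf $W$ with $\pi_t(h,W)>0$. Each leaf is an arrival of at most one function, and $h$ has $M\mu_t(h)$ arrivals through round $t$. Process the arrivals of the round in a fixed order of the leaves. At the $i$th arrival of $h$, counted over the whole game, do the following.
\begin{itemize}
\item If $i=H$, set $Y(h)=y_0$.
\item If $H<i\le2H$ and $Y(h)>0$, hold a \emph{trial}. With probability $\beta$, commit an expert at the parent of $W$ to $h$ and set $Y(h)=0$. Otherwise divide $Y(h)$ by $1-\beta$.
\item If $i=2H$ and all $H$ trials have failed, so that $Y(h)=4$, make a \emph{forced commitment}. Choose an internal node $U$ with probability $\pi_t(h,U)/(1-\mu_t(h))$, commit an expert at $U$ to $h$, and set $Y(h)=0$.
\end{itemize}
At a forced commitment, Lemma~\ref{lem:flow}(iv) gives
\begin{equation}\label{eq:mass}
\mu_t(h)\le(2H-1)/M+d/m\le3/4 .
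\end{equation}
Reserves never exceed $4$. Only members of $\cA$ have a positive reserve or receive an expert, and each receives at most one. If a requested expert is unavailable, we omit its move or commitment and continue all the bookkeeping as though it had occurred.

Suppose that all requests are met and that every internal node keeps an expert to the end. An expert committed to $h$ serves $h$ by Lemma~\ref{lem:flow}(i). For a trial, this uses the fact that the paths to $W$ and to its parent give the same predictions through round $t$. If $h$ receives no expert, then it has fewer than $2H\le M$ arrivals. Some internal node $U$ therefore has $\pi_n(h,U)>0$, and an expert remaining there serves $h$. In both cases $h$ is served, so the constructor wins.

\subsection{Load Bounds and Expert Counting}

\begin{lemma}[No node is exhausted]\label{lem:load}
Against every deterministic adversary, with positive probability all requests are met and every internal node keeps an expert.
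\end{lemma}
\begin{proof}
Fix an internal node $U$ and put $r=d-|U|$. Let $N_U$ count the commitments requested at $U$. From the birth of $U$ onward, track
\[
X_U=N_U+\sum_{U'}D^0_{U'}+D_U-D_U^0,
\]
where the sum is over its internal children born so far. Initially $X_U=0$. By Lemma~\ref{lem:flow}(ii), Step 1 cannot increase it. In Step 2 it changes only when a function in $\cA\cap V_U$ is processed, and there are at most $A_r$ such functions.

Setting $Y(h)=y_0$ adds at most $y_0\binom mr/M$. A trial preserves the conditional mean of $D_U$. It increases the conditional mean of $N_U$ by $\beta$ if the leaf is a child of $U$, and not at all otherwise. The first case requires $r=1$ and occurs at most $n-\max U$ times. A forced commitment lowers $D_U$ by $4\pi_t(h,U)$, and by~\eqref{eq:mass} it raises $N_U$ with probability at most $4\pi_t(h,U)$. At the end, therefore,
\[
X_U\le y_0A_r\frac{\binom mr}M+\beta(n-\max U)\one\{r=1\}+Z,
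\]
where $Z$ is the sum of the centered changes in $X_U$ at trials and forced commitments.

At most $A_r(H+1)\le A_rM$ of these random steps concern a member of $V_U$, and whether a step does so is known before its outcome. Each changes $X_U$ by an amount in $[-4,4]$. By Hoeffding's lemma, for $\nu>0$ the process $\exp(\nu Z-8\nu^2j)$ is a supermartingale, where $j$ counts these steps so far. Optimizing $\nu$ gives $\Pr\{Z>u\}\le\exp(-u^2/(32A_rM))$. Taking $u=8\sqrt{A_rMd\log n}$ yields
\[
\Pr\{X_U>w_U-2\}\le n^{-2d}.
\]
There are at most $n^d$ internal nodes, so with positive probability $X_U\le w_U-2$ for all of them. On that event, the allocation to $U$ minus all requests made of it is
\[
\lfloor D_U^0+\Sigma_U\rfloor-\sum_{U'}\lfloor D^0_{U'}+\Sigma_{U'}\rfloor-N_U\ge w_U-1-X_U+D_U\ge1 .
\]
Each node receives its whole allocation at birth, so induction from the root proves the lemma.
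\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}(ii)]
Lemmas~\ref{lem:load} and~\ref{lem:det} give a winning strategy. It remains to sum~\eqref{eq:w} over the internal nodes. By~\eqref{eq:Gamma}, the last terms sum to $\beta\binom nd\le4\Lambda\Gamma\le8\Lambda R^d$. The third terms sum to at most
\[
\frac{y_0}M\sum_{r=1}^d\frac{n^{d-r}}{(d-r)!}\frac{(64dn)^r}{r!}\le\frac{y_0(65d)^dn^d}{d!M}\le2R^d .
\]
The assumption $n\ge m^{8d}$ implies
\begin{equation}\label{eq:large}
M^3d\log n\le m^{3d}d\log n\le n .
\end{equation}
Since $A_r\le n^r$, the first two terms sum to at most
\[
10\sum_{r=1}^dn^{d-r/2}\sqrt{m^dd\log n}\le20R^d\sqrt{\frac{m^{3d}d\log n}n}\le20R^d .
\]
Hence $\Sigma_\varnothing\le(8\Lambda+22)R^d$.
\end{proof}

\section{Horizon Reduction and the Main Upper Bound}\label{sec:horizon}

Suppose that queries arrive in $n\ge4$ blocks of length $B$. After block $t$, we select one of its queries as $z_t$ and build the update tree from these selections. On block $t$, the path to $U$ answers a query $z$ with $a_t^U(z)=a(V_{U\cap[t-1]},z)$.

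\begin{lemma}[Selection]\label{lem:select}
Put $\kappa=1/(4d)$. There is a deterministic causal selection rule such that, for all inputs, all nodes $U$, all $h\in\cH$, and all $\tau\in[n]$,
\[
\frac1B\sum_{t\le\tau}\ \sum_{z\text{ in block }t}\one\{a_t^U(z)h(z)\le-5\eta\}
-(1+\kappa)\sum_{t\le\tau}\one\{a_t^U(z_t)h(z_t)\le-3\eta\}\le48d^2\log n .
\]
\end{lemma}
\begin{proof}
Fix a deterministic adversary who chooses each block from the earlier selections. Select uniformly at random, and let $S$ be the maximum of the left side over $U,h,\tau$.

Generate each selection by drawing two independent uniform positions in the block and then tossing a fair coin to decide which gives $z_t$. Call the other query $z'_t$. Given all the selected positions, $z'_t$ is uniform in its block. By Jensen's inequality, $\E S\le\E S'$, where $S'$ is defined like $S$ with each block average replaced by its value at $z'_t$.

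Fix $U$ and a rule from Lemma~\ref{lem:flags} with $\rho=4\eta$. Feed it the $2n$ drawn queries in the order of drawing, each paired with its sign $a_t^U$. Let $c_t$ and $c'_t$ indicate whether $z_t$ and $z'_t$ are flagged, and put $\Delta_t=c'_t-(1+\kappa)c_t$. By that lemma, $S'$ is at most the maximum of $\sum_{t\le\tau}\Delta_t$ over $U$, $\tau$, and the rule. There are at most $n(n+1)^d(2n+1)^d\le n^{4d}$ such choices.

The flags of the two drawn queries are determined before the coin is tossed. If they agree, then $\Delta_t\le0$. Otherwise $\Delta_t$ is equally likely to be $1$ or $-(1+\kappa)$. For $\nu=\kappa/3$, the conditional mean of $e^{\nu\Delta_t}$ is then
\[
e^{-\nu\kappa/2}\cosh\bigl(\nu(1+\kappa/2)\bigr)\le\exp\bigl(-\nu\kappa/2+\nu^2(1+\kappa/2)^2/2\bigr)\le1 .
\]
Hence $\E S\le\nu^{-1}\log n^{4d}=48d^2\log n$. The required inequality holds with positive probability, and Lemma~\ref{lem:det} applies.
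\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Put $\lambda=\log(2d/\delta)$ and $n_0=\lceil C_1d^3\lambda/\delta\rceil$, with $C_1$ a large universal constant. For an integer $n\in[n_0,2n_0]$, let $m=\lfloor(1-\frac1{2d})\delta n\rfloor$. For large enough $C_1$,
\[
\lambda\le\log n\le C\lambda,\qquad 64d^2\le m\le4C_1d^3\lambda,\qquad 48d^2\log n+1\le\frac{\delta n}{4d}.
\]
It follows that
\begin{equation}\label{eq:param}
(1+\kappa)m+48d^2\log n\le\delta(n-1),\qquad
R^d\le\Bigl(1-\frac3{4d}\Bigr)^{-d}\delta^{-d}\le4\delta^{-d}.
\end{equation}
Let $\cH$ be separated. If $n\ge m^{8d}$, Proposition~\ref{prop:game}(ii) wins the tree game with $Cd\log(2d)\delta^{-d}$ experts. Otherwise $\lambda\le8d\log(4C_1d^3\lambda)$, which implies
\begin{equation}\label{eq:small}
\lambda\le Cd\log(2d).
\end{equation}
Part (i) then wins with at most~\eqref{eq:size} experts.

\emph{Long query sequences.} Given $T'\ge n_0$ queries, put $B=\lfloor T'/n_0\rfloor$ and $n=\lceil T'/B\rceil\in[n_0,2n_0]$, and pad the last block. Play the tree game on the queries chosen by Lemma~\ref{lem:select}. During block $t$, each expert answers from its state after round $t-1$ of the game, so it is causal. An expert serving $h$ follows the path to some node through some round $\tau$, and is committed to $h$ in any later rounds. By Lemma~\ref{lem:select} and~\eqref{eq:param}, it makes at most $\delta B(n-1)\le\delta T'$ $5\eta$-mistakes.

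\emph{Real-valued classes.} Put $\eta=\gamma/2$. By Zorn's lemma, $\cF$ has a maximal separated subclass $\cH$, and every $f\in\cF$ is within uniform distance $2\eta$ of some $h\in\cH$. Replace each instance by $L\ge\max\{n_0,1/\eta\}$ threshold queries. Let $k_t$ count the $5\eta$-mistakes at $x_t$ of an expert serving $h$. By~\eqref{eq:convert}, its real prediction satisfies $|g_t-f(x_t)|\le8\eta+k_t/L$. Since $8\eta=4\gamma$ and $\sum_tk_t\le\delta LT$, the claim follows.

\emph{Binary classes.} Put $\eta=1/10$ and use the queries $(x_t,1/2)$. The class is separated, and the $\eta$-, $3\eta$-, and $5\eta$-mistakes are all just the wrong labels. This settles $T\ge n_0$.

If $T<n_0$, repeat each query $\lceil n_0/T\rceil$ times, and play the tree game directly on the resulting $n\in[n_0,2n_0]$ queries. Each expert outputs its answer to the last copy. Once an expert serving $h$ answers a copy correctly, it cannot update at that query, since this would remove $h$. It therefore answers all later copies correctly. Each wrong output thus costs $n/T$ mistakes in the game, and there are at most $mT/n\le\delta T$ wrong outputs.
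\end{proof}

\section{Refinement to the Optimal Scale}\label{sec:scale}

\begin{lemma}[Constant accuracy]\label{lem:constant}
If $\sfat_\gamma(\cF)\le d$ with $d\ge1$, and $0<\alpha<1$, then $\Nd(\cF,\gamma/2+\alpha,T)\le C_{p,\alpha}^d$ for every $T$.
\end{lemma}
\begin{proof}
Put $\eta=\gamma/2$ and $\zeta=(\alpha/2)^p/2$. Replace each instance by $L$ threshold queries, and put $n=LT$ and $m=\lfloor\zeta n\rfloor$. Take $L$ so large that $1/L\le\zeta$ and $m-d+1\ge\zeta n/2$. Neither~\eqref{eq:convert} nor~\eqref{eq:frac} requires separation. Together they give a finitely supported distribution $P$ on causal experts such that, for every $f$ and $x_{1:T}$, the set of $g$ satisfying
\begin{equation}\label{eq:good}
\frac1T\sum_t\bigl(|g_t(x_{1:t})-f(x_t)|-\gamma/2\bigr)_+\le2\zeta
\end{equation}
has mass at least $1/G$, where $G=(4/\zeta)^d$.

Regard an expert as a function on the set of histories $\bigcup_{t\le T}\cX^t$. On that domain, define
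\[
\mathcal K=\{\E_P[g\mid E]:P(E)\ge1/G\}.
\]
Condition~\eqref{eq:good} is convex in $g$, so for every $f$ and $x_{1:T}$ some $k\in\mathcal K$ satisfies it. Its summands lie in $[0,1]$. Hence $k$ is within $\ell_p$ distance $\gamma/2+(2\zeta)^{1/p}=\gamma/2+\alpha/2$ of $f$ on that sequence.

We bound the dimension of $\mathcal K$ by the standard change of measure for exponential moments. Suppose it shatters a tree of depth $D$ at scale $b$, with histories $u_t$ and thresholds $s_t$, which necessarily lie in $[0,1]$. For each path $\sigma$, Jensen's inequality applied to its witness gives
\[
e^{Db^2/4}\le G\,\E_P\exp\Bigl(\frac b2\sum_{t\le D}\sigma_t\bigl(g(u_t)-s_t\bigr)\Bigr).
\]
Average over uniform $\sigma$. Since $g(u_t)-s_t$ depends only on $\sigma_{<t}$ and has absolute value at most one, the right side averages to at most $Ge^{Db^2/8}$. Thus $D\le8b^{-2}d\log(4/\zeta)$.

Take $b=\alpha/64$. Theorem~\ref{thm:intro}(a) with $\theta=1/4$ covers $\mathcal K$ at radius $\alpha/2$ by $C_{p,\alpha}^d$ experts. Running them on the sequence of histories $(x_{1:t})_{t\le T}$ gives the required cover of $\cF$.
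\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}(b)]
Put $\gamma=(2-\theta)\varepsilon$, and take the family from Theorem~\ref{thm:base} with $\delta=(\theta\varepsilon/4)^p$. Let $\operatorname{clip}$ denote truncation to $[-4\gamma,4\gamma]$. For each expert $g$ in the family, define a $[0,1]$-valued class on histories by
\[
f^g(x_{1:t})=\frac12+\frac{\operatorname{clip}\bigl(f(x_t)-g_t(x_{1:t})\bigr)}{8\gamma},\qquad f\in\cF .
\]
This class has $\sfat_{1/8}\le d$. To see this, write the two conditions at a node of a shattered tree as $\operatorname{clip}(v)\ge s+\gamma/2$ and $\operatorname{clip}(v)\le s-\gamma/2$, where $v=f(x_t)-g_t(x_{1:t})$. Both are realized, so $s+\gamma/2>-4\gamma$ and $s-\gamma/2<4\gamma$. Each condition therefore implies the same condition on $v$. Replacing the node by $x_t$, with threshold $g_t(x_{1:t})+s$, gives a tree shattered by $\cF$ at scale $\gamma$.

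By Lemma~\ref{lem:constant}, this class has a cover of radius $1/16+\theta/64$ and size $C_{p,\theta}^d$. For each member $g'$, run on the sequence of histories, form the expert $g+8\gamma(g'-1/2)$ and truncate it to $[0,1]$.

Given $f$ and $x_{1:T}$, choose $g$ as in Theorem~\ref{thm:base}, and then choose $g'$ close to $f^g$. The part of $f-g$ removed by clipping has absolute value at most one and $\ell_1$ norm at most $\delta$. Its $\ell_p$ norm is therefore at most $\theta\varepsilon/4$. The total error is at most
\[
\frac{\theta\varepsilon}4+8\gamma\Bigl(\frac1{16}+\frac\theta{64}\Bigr)\le\frac{\theta\varepsilon}4+\frac\gamma2+\frac{\theta\varepsilon}4=\varepsilon .
\]
There are at most $Cd^4(4/(\theta\varepsilon))^{pd}C_{p,\theta}^d$ experts. Enlarging $C_{p,\theta}$ gives the stated bound.
\end{proof}

\section{One Family for All Horizons}

In this section $\cH$ is binary and $\eta=1/10$. We identify labels with signs and an instance $x$ with the query $(x,1/2)$. The \emph{default} prediction is $a_0(x)=a(\cH,x)$. An expert \emph{deviates} in a round if it does not make the default prediction.

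\subsection{Covers with Few Deviations}

Fix $z_1,\dots,z_n$ and $m\ge64d^2$. For an internal node $U$, let $\mathcal L_U$ be the set of $h\in V_U$ for which $e_U$ makes at most $m$ mistakes through round $\max U$. Call $U$ \emph{thin} if $\mathcal L_U$ is contained in a union of at most $m^{2d}$ subclasses of rank at most $d-|U|-1$. Whether $U$ is thin is known at its birth.

\begin{lemma}[Rank loss at most nodes]\label{lem:thin}
Let $V'\subseteq\cH$ have rank at most $d-1$, and let $1\le i\le d-1$. For all but at most $16d^2mn^{i-1}$ nodes $U$ with $|U|=i$, the set $\mathcal L_U\cap V'$ is contained in a union of fewer than $m^{2d}$ subclasses of rank at most $d-i-1$.
\end{lemma}
\begin{proof}
Let $S\subseteq[n]$ contain each round independently with probability $1/(4m)$. For a node $U$, maintain a second version space $V$, starting at $V'$. Call round $t$ a \emph{conflict} if $V\ne\varnothing$ and $a(V,z_t)\ne e_U(t)$. Update $V$ at $z_t$ in two cases: when $t\in S\setminus U$ is a conflict, and when $t\in U$ is not a conflict. The first case occurs at most $d$ times, since it lowers the rank. The expected number of conflicts outside $U$ is therefore at most $4md$.

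Let $E_U$ be the event that some element of $U$ is a conflict. The $l$th element of $U$ is a conflict for $U$ exactly when it is a conflict for the node formed by the first $l-1$ elements. Summing over $l$, these first elements, the $l$th element, and the remaining elements gives
\[
\sum_{|U|=i}\Pr(E_U)\le\sum_{l=1}^in^{l-1}\cdot4md\cdot n^{i-l}\le4d^2mn^{i-1}.
\]
So $\Pr(E_U)\le1/4$ for all but at most $16d^2mn^{i-1}$ nodes.

Fix such a node and $h\in\mathcal L_U\cap V'$. Each of the following statements fails with probability at most $1/4$: the event $E_U$ does not occur; there are at most $16md$ conflicts outside $U$; the set $S$ avoids all mistakes of $e_U$ for $h$ through round $\max U$. Choose $S$ satisfying all three.

Through round $\max U$, an update of the first kind keeps the label $e_U(t)$, and an update of the second kind keeps the label $-e_U(t)$. In both cases this is the label of $h$. Moreover, all $i$ elements of $U$ cause updates. After round $\max U$, the class $V$ thus contains $h$ and has rank at most $d-1-i$. It is determined by the ordinal numbers of the conflicts that caused updates, which leaves at most $(16md+1)^d<m^{2d}$ possibilities.
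\end{proof}

\begin{lemma}[Few deviations]\label{lem:sparse}
Put $\lambda=\log(2d/\delta)$. At every horizon $T$ there is a binary cover with at most $(1+1/d)\delta T$ mistakes that consists of at most $K=Cd^2\delta^{-d}$ \emph{main} experts and at most $K'=Cd^5\delta^{-d}/\lambda$ \emph{auxiliary} experts. In each round, at most $Q=(2d)^{Cd}\delta^{1-d}$ main experts deviate.
\end{lemma}
\begin{proof}
Take the binary cover from Section~\ref{sec:horizon}, with its parameters $n$ and $m$. If $n<m^{8d}$, declare every expert auxiliary and use~\eqref{eq:small}. Otherwise the experts follow the protocol of Section~\ref{sec:reserve}. Run it unchanged, but let an expert output the default forever once it has entered a thin node. These are the main experts.

For every internal node $U$, with $r=d-|U|$, add $Cd^4m^{2d}n^{r-1}$ auxiliary experts that follow the path to $U$. If $U$ is thin, they switch at its birth to covers of the corresponding classes of rank at most $r-1$. These covers are run on the whole instance sequence with at most $\delta T/d$ mistakes. There are enough experts by Theorem~\ref{thm:base} and $d/\delta\le n$; a class of rank zero needs only one.

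If an expert serving $h$ enters a thin node $U$, then $h\in\mathcal L_U$. Some auxiliary expert of $U$ agrees with its original predictions until then and makes at most $\delta T/d$ further mistakes. This proves the covering property. The number of auxiliary experts is at most
\[
Cd^5m^{2d}n^{d-1}=CR^d\,\frac{d^5m^{3d}}n\le CR^dn^{-1/4}\le C\delta^{-d}/\lambda .
\]

Now fix a round with instance $x$. The class $V'=\{h:h(x)\ne a_0(x)\}$ has rank at most $d-1$. By Lemma~\ref{lem:local}, at most $A_{d-1}$ committed experts deviate. Every other deviating main expert is at a node $U\ne\varnothing$ that is not thin and has $a(V_U,x)\ne a_0(x)$. For such a node, with $r=d-|U|$, the class $V_U\setminus V'$ has rank at most $r-1$. Since $U$ is not thin, it is one of the at most $16d^2mn^{d-r-1}$ exceptions in Lemma~\ref{lem:thin}.

It remains to bound the number of experts at one node. By~\eqref{eq:w}, \eqref{eq:large}, and $M\ge(m/d)^d$, every internal node of depth $d-r'$ has allowance at most $(2d)^{Cd}n^{r'}/m^d$. The node $U$ has at most $n^{r-r'}$ descendants of that depth, and $D_U^0\le4A_r\binom mr/M$. Hence $U$ holds at most $D_U^0+\Sigma_U\le(2d)^{Cd}n^r/m^d$ experts. Multiplying by the number of exceptions and summing over $r$ gives at most $(2d)^{Cd}R^{d-1}$ deviations.
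\end{proof}

\subsection{Reusing Experts}

\begin{proof}[Proof of Theorem~\ref{thm:intro}(c)]
Put $\alpha=\delta/d$ and $T_j=(1+1/d)^j$ for $j\ge0$. For each $j$, simulate the cover of Lemma~\ref{lem:sparse} at horizon $\lfloor T_j\rfloor$. Call the simulated experts \emph{guests}. Our family consists of the default expert and a fixed set of \emph{hosts}.

For a guest $g$ of cover $j$, let $\Delta_g(t)$ count its deviations through round $\min\{t,T_j\}$. It occupies a host in round $t$ exactly when
\[
\Delta_g(t)>\alpha\max\{T_j,t/2\}.
\]
This can be decided from $x_{1:t}$. The rounds satisfying it form a finite interval. If the interval is nonempty, it starts by time $T_j$, and the first round $v$ after it satisfies $v>2T_j$ and $\Delta_g(v)\le\alpha v/2$. A guest takes the first free host at the start of its interval and keeps it throughout. The host copies the guest while $t\le T_j$. At all other times a host predicts the default.

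\emph{Number of hosts.} Fix $t$ and put $u_j=\min\{t,T_j\}/\max\{t,T_j\}$. Counting deviations shows that at most $\min\{K,2Qu_j/\alpha\}$ main guests of cover $j$ occupy hosts in round $t$, and that no guest of this cover does unless $u_j>\alpha/2$. The numbers $u_j$ decrease geometrically, with ratio $(1+1/d)^{-1}$, as $T_j$ moves away from $t$ in either direction. Since $2Q/\alpha\le(2d)^{Cd}K$, the number of hosts needed is at most
\[
Cd^2\log(2d)K+Cd\lambda K'\le Cd^6\delta^{-d}.
\]

\emph{Accuracy.} Suppose a guest takes a host in round $t$. Let $v_1<\dots<v_l\le t$ be the first rounds after the intervals of its earlier guests. Each interval starts before half of its value of $v$, so $v_i<v_{i+1}/2$. The host has therefore deviated at most $\sum_i\alpha v_i/2\le\alpha t$ times before round $t$.

Given $T$, $x_{1:T}$, and $h$, choose $j$ with $T\le T_j\le(1+1/d)T$. Extending the sequence arbitrarily shows that some guest $g$ of cover $j$ makes at most $(1+1/d)\delta T_j$ mistakes in the first $T$ rounds. If $g$ has not taken a host by round $T$, it differs from the default expert in at most $\alpha T_j$ of these rounds. Otherwise it agrees with its host from the start of its interval through round $T$, and each of them deviated at most $\alpha T_j$ times before that. In either case, some member of our family makes at most
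\[
(1+3/d)\delta T_j\le(1+7/d)\delta T
\]
mistakes. Replacing $\delta$ by $\delta/(1+7/d)$ multiplies the size by at most $e^7$.
\end{proof}

\section{Matching Lower Bounds}

\subsection{The Base}

We use the hyperplane classes of~\cite{ST} over prime fields. A pairwise packing argument loses a factor $2^{p-1}$ in the base, so we bound instead how many hyperplanes one vector can cover.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put $L=\lceil(8/\theta)^p\rceil$. By the prime number theorem, for all sufficiently small $\varepsilon$ there is a prime $q\ge4L/\theta$ with
\[
1-\theta\le\varepsilon q^{1/p}<1-\theta/2 .
\]
Let $\cH$ consist of the indicators of the affine hyperplanes in $\mathbb F_q^d$. There are at least $q^d$ of them. A learner that predicts one on the affine span of the earlier positive examples enlarges that span at each mistake. It makes at most $d$ mistakes, so $\Ldim(\cH)\le d$.

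List every point of $\mathbb F_q^d$ once, and suppose that a vector $g$ is within distance $\varepsilon$ of $L$ indicators. Then $\|g\|_p\le\varepsilon+q^{-1/p}\le2q^{-1/p}$. Let $P_i$ be the set of points on the $i$th of these hyperplanes and on none of the others. Two distinct hyperplanes meet in density at most $q^{-2}$, so $P_i$ has density at least $(1-L/q)/q$. The sets $P_i$ are disjoint, so one of them has $\|g\one_{P_i}\|_p\le2(qL)^{-1/p}$. For that index,
\[
\varepsilon\ge\|\one_{P_i}\|_p-\|g\one_{P_i}\|_p\ge q^{-1/p}\bigl(1-L/q-2L^{-1/p}\bigr)\ge q^{-1/p}(1-\theta/2).
\]
This contradicts the choice of $q$. Every cover therefore has at least $q^d/L$ members.
\end{proof}

Taking $\theta=1/(2pd)$ gives the lower bound $c_pd^{-p}\varepsilon^{-pd}$ for all sufficiently small $\varepsilon$, with $c_p>0$ depending only on $p$. For binary classes, this matches Theorem~\ref{thm:intro}(a) up to a polynomial in $d$.

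\subsection{The Scale}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\cF$ consist of the functions on $\mathbb N^2$ that equal $1$ on one row $\{i\}\times\mathbb N$ and take arbitrary values in $[0,2\varepsilon)$ elsewhere. Consider a tree shattered at scale $2\varepsilon$. The witnesses on the upper branch of its root have value at least $2\varepsilon$ there, so they all equal $1$ on the same row. Any two of them differ by less than $2\varepsilon$ at every point. The tree thus has depth at most one, and $\sfat_{2\varepsilon}(\cF)=1$.

Suppose that $K$ experts suffice at every horizon. They also form covers in $\ell_1$. Put $q=K+1$, and choose $0<\zeta<\varepsilon$ with $3\varepsilon+2q\zeta<1$. List the points of $[q]\times[N]$, take a cover at this horizon, and let $u_j(g)$ be the average prediction of $g$ on row $j$.

Choose independent uniform values $\xi(j,l)\in\{0,2\varepsilon-2\zeta\}$. For every real $v$,
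\[
\E|v-\xi(j,l)|\ge\varepsilon+(v-2\varepsilon)_+-\zeta .
\]
Take $N$ large in terms of $K$ and $\zeta$. By convexity, Hoeffding's inequality, and a union bound, we can fix $\xi$ so that every expert $g$ and every row $j\le q$ satisfy
\[
\frac1N\sum_{l\le N}|g(j,l)-\xi(j,l)|\ge\varepsilon+(u_j(g)-2\varepsilon)_+-2\zeta .
\]
For $i\le q$, let $f_i\in\cF$ equal $1$ on row $i$ and agree with $\xi$ on the other listed points. Some expert $g$ covers two of these functions, say $f_i$ and $f_j$ with $u_i(g)\le u_j(g)$. Summing its average errors against $f_i$ over the $q$ rows gives
\[
q\varepsilon\ge(1-u_i(g))+(q-1)\varepsilon+(u_j(g)-2\varepsilon)-2q\zeta .
\]
Hence $1\le3\varepsilon+2q\zeta$, a contradiction.
\end{proof}

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system and has not been independently refereed.

\end{document}
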